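# The Approximation Threshold of Nonconvex Support Vector Regression at High Confidence Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Takeda's β-SVR minimizes the conditional value-at-risk (β-CVaR) of $m$ absolute residuals over linear regressors of prescribed norm. The problem is nonconvex when that norm is large. This paper determines how well it can be approximated when β is close to 1, assuming NP ⊄ BPP.

For the hard tube, $\beta=1-1/m$, the best polynomial-time ratio is $(1+o(1))\sqrt{2\ln m}$. For squared residuals, with the objective measured by its square root, the best ratio is $(1+o(1))\sqrt{2\ln(1/(1-\beta))}$ as β tends to 1, at any rate with $1-\beta\ge 1/m$. The upper bounds use standard semidefinite rounding. The matching lower bounds are new.

Under the same assumption, the width of $m$ points has threshold $\sqrt{2\ln m}$, and the ratio of Nemirovski, Roos and Terlaky for $m$ rank-one quadratic constraints is optimal, including its leading constant. The $O(\log N)$ ratio for maximizing a zero-diagonal quadratic form in $N$ signs is optimal up to a constant factor.

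**Keywords:** support vector regression, conditional value-at-risk, nonconvex quadratic programming, width, hardness of approximation

## 1 Introduction

A linear regression problem asks for a function $\langle w,x\rangle+b$ that fits training data

$$(x_i,y_i)\in\mathbb R^n\times\mathbb R,\qquad i\in M:=\{1,\dots,m\}.$$

Takeda [15] proposed to measure the fit by the β-CVaR [13] of the absolute residuals, and to minimize it subject to $\|w\|=C$. Up to a threshold value of $C$, this model, β-SVR, is convex and agrees with ν-SVR [14]. Beyond the threshold it is a reverse convex program. The report solved that case by local optimization and called for a specialized efficient algorithm. It also suggested applying CVaR to other cost functions.

We ask what such an algorithm can guarantee. We consider absolute and squared costs, and write $\nu:=1-\beta$. In the squared case the objective is the square root of the CVaR, so both objectives equal the largest residual when $\nu=1/m$. If moreover all responses are zero and $C=1$, the optimal value is half the *width* of the point set.

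Approximation of the width and of related quadratic programs has a long history. Nemirovski, Roos and Terlaky [12] obtained the ratio $2\ln(2m)$ for maximizing a quadratic form under $m$ homogeneous rank-one convex quadratic constraints. Their method gives $O(\sqrt{\log m})$ for the width; see Varadarajan, Venkatesh, Ye and Zhang [16]. Charikar and Wirth [5] gave an $O(\log N)$ ratio for *Max-QP*, the maximization of a quadratic form with zero diagonal over $\{\pm1\}^N$.

The known lower bounds are weaker. Brieden [4] excluded constant ratios for the width. The papers [16] and [1] excluded a small power of the logarithm for the width and for Max-QP, respectively, unless NP has quasi-polynomial-time algorithms. To our knowledge these gaps have remained open. Sharp constants are known when the largest residual is replaced by an $\ell_p$ mean with fixed $p>2$ [6, 9].

Table 1: Approximation ratios. The last column assumes NP ⊄ BPP and holds for every fixed $\varepsilon>0$.

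| problem | achievable | previously excluded | excluded here |
|---|---|---|---|
| hard-tube β-SVR, width | $(1+o(1))\sqrt{2\ln m}$ | $(\log m)^{\delta}$ [16] | $(1-\varepsilon)\sqrt{2\ln m}$ |
| squared-cost β-SVR, $1/m\le\nu\le\nu_0(\varepsilon)$ | $1+\sqrt{2\ln(2/\nu)+3}$ | – | $(1-\varepsilon)\sqrt{2\ln(1/\nu)}$ |
| $m$ rank-one constraints | $2\ln(2m)$ [12] | $(\log m)^{\delta}$ [16] | $(1-\varepsilon)\,2\ln m$ |
| Max-QP | $O(\log N)$ [5] | $(\log N)^{\delta}$ [1] | $\frac17\ln N$ |

The aim of this paper is to prove the last column. All four entries come from one randomized reduction from 3SAT. A satisfiable formula gives data on which some unit vector has all residuals at most 1 in absolute value. An unsatisfiable formula gives, with probability at least $2/3$, data on which every unit vector and every intercept satisfy

$$\mathrm{CVaR}_\beta(\text{residual}^2)\ \ge\ (1-\varepsilon)^2\cdot2\ln\frac1{1-\beta}$$

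simultaneously for all $1/m\le 1-\beta\le\nu_0(\varepsilon)$.

The contrast between bounded and Gaussian residuals is the one used in [6, 9]. The reduction of [9] enforces consistency by linear equations and needs *smooth* projection games, whose size grows too fast to reach the extreme tail. We enforce consistency inside each data point, by assigning every label to its own random edge. This is in the spirit of the partition systems for set cover [10, 8], and it works for an arbitrary projection game. The choice of parameters follows the sharp set cover results [11, 7].

Section 2 formulates the problem and proves the upper bound. Section 3 constructs the random data and bounds the tail of their residuals. Section 4 derives the thresholds.

## 2 Nonconvex β-SVR and Its Approximation

### 2.1 Formulation

For a nonnegative random variable $Z$, let

$$\mathrm{CVaR}_\beta(Z):=\min_{\alpha\ge0}\Big\{\alpha+\frac1\nu\,\mathbf E[Z-\alpha]^+\Big\},\qquad [z]^+:=\max\{z,0\}. \tag{1}$$

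We regard a vector in $\mathbb R^m$ as a random variable under the uniform distribution on $M$. The functional (1) is monotone, subadditive, positively homogeneous and nondecreasing in β [13]. It is at most $\mathbf EZ/\nu$, and it equals $\max_i Z_i$ for $\nu\le1/m$. It is also a maximum of weighted averages, so $r\mapsto\mathrm{CVaR}_\beta(r^2)^{1/2}$ is a norm.

Put $r_i:=y_i-\langle w,x_i\rangle-b$. For $q\in\{1,2\}$ we consider

$$\min_{w,b}\ \ \phi^{(q)}_\beta(w,b):=\mathrm{CVaR}_\beta(|r|^q)^{1/q}\qquad\text{subject to}\quad\|w\|=C. \tag{2}$$

The case $q=1$ is β-SVR of [15]. Our hard instances have $y_i=0$ for all $i$, so that every $C>0$ lies in the nonconvex range.

### 2.2 A Semidefinite Upper Bound

The next result adapts the rounding of [12] to CVaR and to arbitrary responses. As usual, we suppress the arbitrarily small additive error incurred in solving a semidefinite program.

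**Proposition 2.1** *Let $q=2$ and $1/m\le\nu<1$. A randomized polynomial-time algorithm finds, with probability at least $2/3$, a feasible solution of (2) whose value is at most $1+\sqrt{2\ln(2/\nu)+3}$ times the optimal value.*

*Proof:* Let $c_i:=(y_i,-x_i,-1)$, so that $r_i=\langle c_i,(1,w,b)\rangle$. Minimize $\mathrm{CVaR}_\beta\big((c_i^\top Gc_i)_i\big)$ over matrices $G\succeq0$ whose first diagonal entry is 1 and whose $w$-block has trace $C^2$. This is a semidefinite relaxation of (2). Denote its optimal value by $\lambda^2$.

Write an optimal matrix as $G=\bar z\bar z^\top+H$, where $\bar z=(1,\bar w,\bar b)$ is its first column. Then $H\succeq0$ has zero first row. Put $h_i:=c_i^\top Hc_i$. By monotonicity,

$$\phi^{(2)}_\beta(\bar w,\bar b)\le\lambda,\qquad \mathrm{CVaR}_\beta(h)\le\lambda^2 .$$

Factor $H=\sum_j\zeta_j\zeta_j^\top$ so that the $w$-parts of the $\zeta_j$ are mutually orthogonal. Any factorization can be rotated into this form. Let $\xi:=\sum_j\pm\zeta_j$ with independent random signs. Its $w$-part $\xi_w$ always satisfies $\|\bar w\|^2+\|\xi_w\|^2=C^2$.

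Replace $\xi$ by $-\xi$ if necessary, so that $\langle\bar w,\xi_w\rangle\ge0$. Then $\|\bar w\|\le C\le\|\bar w+\xi_w\|$. Hence $\bar z+\theta\xi$ is feasible for some $\theta\in[0,1]$, and its value is at most

$$\lambda+\mathrm{CVaR}_\beta\big((\langle c_i,\xi\rangle^2)_i\big)^{1/2}.$$

Write $\langle c_i,\xi\rangle^2=h_iT_i$. Then $\mathbf ET_i\le1$, and Hoeffding's inequality gives $P\{T_i>u\}\le2e^{-u/2}$. Taking $\alpha=2\ln(2/\nu)$ in (1) yields

$$\mathbf E\,\mathrm{CVaR}_\beta(T)\le\kappa:=2\ln(2/\nu)+2 .$$

Now let α attain the minimum in (1) for $h$. Since $h_iT_i\le\alpha T_i+[h_i-\alpha]^+T_i$, we obtain

$$\mathbf E\,\mathrm{CVaR}_\beta\big((h_iT_i)_i\big)\le\alpha\kappa+\frac1{\nu m}\sum_{i\in M}[h_i-\alpha]^+\le\kappa\lambda^2 .$$

By Markov's inequality, this CVaR is at most $(\kappa+1)\lambda^2$ with probability at least $1/(\kappa+1)$. The best of $O(\kappa)$ trials has the required property. ∎

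## 3 A Tail Bound for the Residuals

### 3.1 Sums of Symmetric Variables with Small Variances

We first show that a sum of symmetric variables with small variances has a tail at least as heavy as the Gaussian one. The individual terms may take large values, so a normal approximation is not available. We use a change of measure of Cramér type, with the density $\exp(\operatorname{arsinh}\lambda x)$ in place of $\exp(\lambda x)$.

**Proposition 3.1** *Let $0<\eta\le1/20$ and $t\ge6/\eta^2$. Let $X_1,\dots,X_k$ be independent symmetric random variables such that*

$$|X_j|\le2t,\qquad s_j:=\mathbf EX_j^2\le\eta/t^2,\qquad 1-3\eta\le s:=\sum_js_j\le2t^2 .$$

*Then $F:=\sum_jX_j$ satisfies $\mathbf E[F-t]^+\ge\exp(-(1+14\eta)t^2/2)$.*

*Proof:* Set $\lambda:=(1+3\eta)t/s$. The assumptions give

$$\lambda^2\le2t^2,\qquad\lambda^2s\le(1+12\eta)t^2 .$$

Put $Y_j:=\lambda X_j$ and $Z_j:=\mathbf E\sqrt{1+Y_j^2}$, so that $1\le Z_j\le1+\lambda^2s_j/2\le1+\eta$. Define a probability measure $Q$ by

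$$\frac{dQ}{dP}=e^{\ell}:=\prod_j\frac{\sqrt{1+Y_j^2}+Y_j}{Z_j},\qquad\text{that is,}\qquad \ell=\sum_j(\operatorname{arsinh}Y_j-\ln Z_j).$$

The $X_j$ remain independent under $Q$. In the computations below, expectations under $P$ of odd functions vanish by symmetry.

We begin with $F$. Since $\mathbf E_QX_j=\lambda s_j/Z_j$,

$$(1+\eta)t\le\mathbf E_QF\le(1+3\eta)t .$$

Moreover,

$$\mathrm{Var}_QF\le\sum_j\mathbf E\Big[X_j^2\sqrt{1+Y_j^2}\Big]\le s(1+2\lambda t)\le5t^2 .$$

Hence $\mathbf E_Q(F-t)^2\le6t^2$.

To control $\ell$, we use two inequalities valid for all real $y$:

$$y\operatorname{arsinh}y\le\frac{y^2}2+\sqrt{1+y^2}-1,\qquad\sqrt{1+y^2}\,(\operatorname{arsinh}y)^2\le\frac32y^2 .$$

The first follows by differentiation from $\operatorname{arsinh}y\le y$ for $y\ge0$. The second reads $z^2\cosh z\le\frac32\sinh^2z$ with $y=\sinh z$, and holds term by term in the power series. Together with $(Z_j-1)/Z_j\le\ln Z_j$, they give

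$$\mathbf E_Q\ell\le\sum_j\Big(\frac{\lambda^2s_j/2+Z_j-1}{Z_j}-\ln Z_j\Big)\le\frac{(1+12\eta)t^2}2,\qquad\mathrm{Var}_Q\,\ell\le\frac32\lambda^2s\le3t^2 .$$

By Chebyshev's inequality, the event $\mathcal G:=\{\ell\le(1+14\eta)t^2/2\}$ satisfies $Q(\mathcal G^c)\le3/(\eta t)^2$. The Cauchy–Schwarz inequality then gives

$$\mathbf E_Q[(F-t)1_{\mathcal G}]\ge\eta t-\sqrt{18}/\eta\ge1 .$$

The claim follows from $\mathbf E[F-t]^+\ge\mathbf E_Q\big[e^{-\ell}[F-t]^+1_{\mathcal G}\big]$. ∎

### 3.2 Random Data from a Projection Game

A *projection game* consists of a bipartite graph $(U,V,E)$ without isolated vertices, label sets $\Sigma$ for $U$ and $\Gamma$ for $V$, and a map $\pi_e:\Sigma\to\Gamma$ for each edge $e=(u(e),v(e))$. A labeling satisfies $e$ if $\pi_e$ sends the label of $u(e)$ to the label of $v(e)$. The *value* of the game is the largest fraction of edges satisfied by a labeling. We write $E_v$ for the set of edges at $v$.

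The regressor has one coordinate $w_u(a)$ for each pair $(u,a)\in U\times\Sigma$. For now we measure it by

$$\|w\|_E^2:=\frac1{|E|}\sum_{e\in E}\|w_{u(e)}\|^2 .$$

A random data point $x$ is generated in three steps.

1. Choose $v\in V$ with probability $|E_v|/|E|$.
2. For each $\sigma\in\Gamma$ independently, choose a uniformly random edge $e_\sigma\in E_v$.
3. Choose independent uniform signs $\epsilon_{\sigma,a}$, and let $x$ be the vector defined by

$$F:=\langle w,x\rangle=\sum_{\sigma\in\Gamma}X_\sigma,\qquad X_\sigma:=\sum_{a:\ \pi_{e_\sigma}(a)=\sigma}\epsilon_{\sigma,a}\,w_{u(e_\sigma)}(a). \tag{3}$$

**Proposition 3.2** *If the game has value 1, then some $w$ with $\|w\|_E=1$ satisfies $|F|=1$ for every outcome.*

*Proof:* Take a labeling that satisfies every edge, and let $w_u$ be the indicator vector of the label of $u$. Whichever edge $e_\sigma$ is chosen, $X_\sigma=\pm1$ if σ is the label of $v$, and $X_\sigma=0$ otherwise. ∎

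When the value is small, the variance of $F$ must be spread over many labels σ. This brings Proposition 3.1 into play.

**Proposition 3.3** *Let $0<\eta\le1/20$ and $t\ge6/\eta^2$. Suppose that the game has value at most $\delta:=\eta^4/(64t^{10})$. Then every $w$ with $\|w\|_E=1$ satisfies*

$$\mathbf E[F^2-t^2]^+\ \ge\ \frac{\eta}{2t^2}\exp\big(-(1+14\eta)t^2/2\big). \tag{4}$$

*Proof:* Put $\psi(z):=[z^2-t^2]^+$. We may assume $\mathbf E\psi(F)\le\eta/4$, since otherwise (4) is clear.

Given $v$, the variables $X_\sigma$ are independent and symmetric. Define

$$f_{e,\sigma}:=\sum_{a:\ \pi_e(a)=\sigma}w_{u(e)}(a)^2,\qquad s_v:=\sum_\sigma\mathbf E[X_\sigma^2\mid v]=\frac1{|E_v|}\sum_{e\in E_v}\sum_\sigma f_{e,\sigma}.$$

Then $\mathbf Es_v=\|w\|_E^2=1$.

We use the following *deletion rule*: given $v$, deleting terms from $\sum_\sigma X_\sigma$ according to their indices and absolute values cannot increase the expectation of ψ. Indeed, condition on all absolute values and on the signs of the retained terms, and apply Jensen's inequality to the convex function ψ.

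We now discard three parts of the total variance.

*Vertices of large variance.* Since $\mathbf E[\psi(F)\mid v]\ge[s_v-t^2]^+$,

$$\mathbf E\big[s_v1_{\{s_v>2t^2\}}\big]\le2\,\mathbf E\psi(F)\le\eta/2. \tag{5}$$

*Large terms.* Let $B:=\sum_\sigma X_\sigma^21_{\{|X_\sigma|>2t\}}$. Retain only the terms with $|X_\sigma|>2t$, and average over their signs. The deletion rule gives $\mathbf E\psi(F)\ge\mathbf E[B-t^2]^+$. Either $B=0$ or $B>4t^2$, so

$$\mathbf EB\le\tfrac43\,\mathbf E\psi(F)\le\eta/3. \tag{6}$$

*Labels of large variance.* Put $X'_\sigma:=X_\sigma1_{\{|X_\sigma|\le2t\}}$. For $e\in E_v$, let

$$f'_{e,\sigma}:=\mathbf E[X_\sigma'^2\mid v,\ e_\sigma=e]\le\min\{f_{e,\sigma},\,4t^2\}.$$

If $s_v\le2t^2$, let $\Gamma_v$ be the set of labels σ with $\mathbf E[X_\sigma'^2\mid v]>\eta/t^2$. Otherwise let $\Gamma_v:=\emptyset$. In both cases $|\Gamma_v|\le L:=2t^4/\eta$. We claim that

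$$\mathbf E\sum_{\sigma\in\Gamma_v}X_\sigma'^2=\frac1{|E|}\sum_{e\in E}\ \sum_{\sigma\in\Gamma_{v(e)}}f'_{e,\sigma}\ \le\ \eta. \tag{7}$$

Set $T:=2t/\sqrt\delta$. The edges with $\|w_{u(e)}\|^2>T$ form at most a $1/T$ fraction of $E$. They contribute at most $4t^2L/T$ to (7).

For the other edges, consider a random labeling. Give $u$ the label $a$ with probability $w_u(a)^2/\|w_u\|^2$, and independently give $v$ a uniformly random label from $\Gamma_v$. Use an arbitrary label when $w_u=0$ or $\Gamma_v=\emptyset$. An edge with $\|w_{u(e)}\|^2\le T$ is satisfied with probability at least

$$\frac1{TL}\sum_{\sigma\in\Gamma_{v(e)}}f_{e,\sigma}.$$

The value of the game is at most δ, so these edges contribute at most $TL\delta$ to (7). The two contributions sum to at most $4tL\sqrt\delta=\eta$, which proves the claim.

It remains to examine what is left. Let $s'_v:=\sum_{\sigma\notin\Gamma_v}\mathbf E[X_\sigma'^2\mid v]$ if $s_v\le2t^2$, and $s'_v:=0$ otherwise. By (5)–(7), $\mathbf Es'_v\ge1-2\eta$. Since $s'_v\le2t^2$,

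$$P\{s'_v\ge1-3\eta\}\ge\frac{\eta}{2t^2}.$$

For each such $v$, Proposition 3.1 applies to the variables $X'_\sigma$ with $\sigma\notin\Gamma_v$. The deletion rule and the inequality $\psi(z)\ge[z-t]^+$ now give (4). ∎

## 4 The Approximation Threshold

### 4.1 Hardness of β-SVR

We use two published results.

**(A)** (Dinur and Steurer [7].) For every constant $c>0$, there is a polynomial-time reduction from 3SAT to projection games of size $S$, with $|E|,|\Sigma|,|\Gamma|\le S$, such that satisfiable formulas give value 1 and unsatisfiable formulas give value at most $(\ln S)^{-c}$.

**(B)** (The relative deviation inequality of Vapnik and Chervonenkis; see [3, Theorem 5.1].) Let $P_N$ be the empirical measure of $N$ independent samples from a distribution $P$ on $\mathbb R^n$. With probability at least $2/3$, every halfspace $D$ satisfies

$$P(D)-P_N(D)\le\sqrt{\gamma P(D)},\qquad\gamma:=\frac{4\big((n+1)\ln(2N+1)+\ln12\big)}{N}.$$

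In particular, $P(D)\le2P_N(D)+\gamma$.

**Theorem 4.1** *For every $\varepsilon\in(0,1)$ there are $\nu_0>0$ and a randomized polynomial-time reduction from 3SAT to data $x_1,\dots,x_m\in\mathbb Q^n$, with $n\le m$, all $y_i=0$ and $C=1$, having the following properties.*

- *If the formula is satisfiable, then for every outcome some unit vector $w$ satisfies $|\langle w,x_i\rangle|\le1$ for all $i\in M$.*
- *If the formula is unsatisfiable, then with probability at least $2/3$,*

$$\phi_\beta^{(2)}(w,b)\ \ge\ (1-\varepsilon)\sqrt{2\ln(1/\nu)}$$

*for all unit vectors $w$, all $b\in\mathbb R$ and all $\nu\in[1/m,\nu_0]$.*

*Proof:* Fix $\eta\in(0,1/20]$ with $(1+16\eta)(1+\eta)^3\le(1-\varepsilon)^{-2}$, and put $A:=\lceil9/\eta\rceil$. Apply (A) with $c=6$. By padding the formula, we may assume that $S$ exceeds any constant depending on η.

Draw $N:=S^{A+8}$ independent points according to (3), and include the negative of each. Thus $m=2N$ and $n=|U||\Sigma|\le S^2$. We first work with the normalization $\|w\|_E=1$. The satisfiable case is then Proposition 3.2.

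Suppose that the formula is unsatisfiable and that the event in (B) holds. The sample is symmetric, so the objective is a convex and even function of $b$. We may therefore take $b=0$. Write $\mathbf E_N$ for the sample average.

Each coordinate of $w$ has absolute value at most $\sqrt S$, and $\|x\|_1\le S^2$. Hence $F^2\le S^5$. Apply (B) to the halfspaces $\{\pm F>\sqrt z\}$ and integrate over $t^2\le z\le S^5$. For all $w$ and $t$ this gives

$$\mathbf E[F^2-t^2]^+\le2\,\mathbf E_N[F^2-t^2]^++2\gamma S^5\le2\,\mathbf E_N[F^2-t^2]^++S^{-A}. \tag{8}$$

Let $S^{-A}\le\nu\le\nu_0$, and define $t$ by $\nu=\exp(-(1+16\eta)t^2/2)$. We choose $\nu_0$, depending only on η, so small that

$$t\ge6/\eta^2\qquad\text{and}\qquad e^{\eta t^2}>2t^2(2t^2+1)/\eta. \tag{9}$$

Since $t^2\le2A\ln S$, we have $(\ln S)^{-6}\le\eta^4/(64t^{10})$ for large $S$. Thus Proposition 3.3 applies.

Suppose that the sample CVaR of $F^2$ is less than $t^2$. Then the minimizer α in (1) lies in $[0,t^2]$, and

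$$\mathbf E_N[F^2-t^2]^+\le\mathbf E_N[F^2-\alpha]^+\le\nu t^2 .$$

By (8), $\mathbf E[F^2-t^2]^+\le(2t^2+1)\nu$. In view of (9), this contradicts (4). The sample CVaR is therefore at least $2\ln(1/\nu)/(1+16\eta)$.

For $1/m\le\nu<S^{-A}$, we use monotonicity in β and the bound

$$\ln(1/\nu)\le(A+9)\ln S\le(1+\eta)A\ln S .$$

This loses one further factor $1+\eta$.

Finally, we pass to the Euclidean norm. Choose rational numbers $d_u$ with

$$1\le d_u\sqrt{|E|/\deg u}\le1+\eta .$$

Multiply block $u$ of the regressor by $d_u$, and divide block $u$ of every data point by $d_u$. The residuals do not change, and the Euclidean norm of the new regressor lies between $\|w\|_E$ and $(1+\eta)\|w\|_E$. After normalization, the satisfiable case has residuals at most 1, and the lower bound on the CVaR loses at most $(1+\eta)^2$. The choice of η completes the proof. ∎

**Theorem 4.2** *Assume NP ⊄ BPP, and fix $\varepsilon\in(0,1)$. No polynomial-time algorithm, even a randomized one, approximates the optimal value of (2) within the factor $(1-\varepsilon)\sqrt{2\ln(1/\nu)}$ in either of the following cases.*

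1. *$q=2$, and $\nu=\nu(m)$ is any prescribed polynomial-time computable function with $1/m\le\nu(m)\le\nu_0(\varepsilon)$ for all large $m$.*
2. *$q=1$, and $\nu=m^{-c}$ for a fixed $c\in(0,1]$.*

*Proof:* Apply Theorem 4.1 with $\varepsilon/2$. Case 1 is immediate.

For case 2, repeat each point $K:=\lceil m^{1/c-1}\rceil$ times. The new sample size is $m'=Km$, and $\nu=(m')^{-c}\le1/m$. Hence $\nu m'\le K$, so the objective is the largest absolute residual of the original sample. Also $\ln(1/\nu)=(1+o(1))\ln m$. The claim follows from Theorem 4.1 at the level $1/m$. ∎

By Proposition 2.1, the leading constant in case 1 is optimal as $\nu\to0$. It is also optimal in case 2 with $c=1$, where the two objectives coincide.

### 4.2 Width and Quadratic Programs

**Theorem 4.3** *Assume NP ⊄ BPP, and fix $\varepsilon\in(0,1)$. No polynomial-time algorithm approximates*

1. *the width of $m$ given points within $(1-\varepsilon)\sqrt{2\ln m}$;*
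2. *the maximum of $\|w\|^2$ over a bounded polytope $\{w:\langle x_i,w\rangle^2\le1,\ i\in M\}$ within $(1-\varepsilon)\,2\ln m$;*
3. *Max-QP in $N$ variables within $\frac17\ln N$.*

*The dimension is part of the input in 1 and 2.*

*Proof:* The width is twice the optimal value of (2) with $y_i=0$, $C=1$ and $\nu=1/m$. This proves 1.

For 2, apply Theorem 4.1 with a sufficiently small parameter $\varepsilon'$, and append the $n$ coordinate vectors to the data. The polytope is now bounded, and the number of points has at most doubled. Denote this number again by $m$, and let $R$ be the matrix whose rows are the points.

In the satisfiable case, some unit vector has $\|Rw\|_\infty\le1$. In the unsatisfiable case, with probability at least $2/3$, every $w$ satisfies

$$\|w\|^2\le\frac{\|Rw\|_\infty^2}{(1-\varepsilon')^2\,2\ln(m/2)}. \tag{25}$$

This proves 2.

For 3, take $\varepsilon'=1/10$. For large $m$, the last inequality gives $\|w\|^2\le\rho\|Rw\|_\infty^2$ with $\rho:=1/\ln m$. Let $R^\dagger:=(R^\top R)^{-1}R^\top$. Since $R$ contains the identity matrix, $\|R^\dagger\|\le1$. Consider the quadratic form

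$$\mathcal Q(z):=\|R^\dagger z\|^2-2\|z-RR^\dagger z\|^2,\qquad z\in[-1,1]^m .$$

Its diagonal entries $\mathcal Q_{ii}$ lie in $[-2,1]$.

In the satisfiable case, $z=Rw$ gives $\mathcal Q(z)=1$. In the unsatisfiable case, put $d:=\|z-RR^\dagger z\|$. Then $\|RR^\dagger z\|_\infty\le1+d$, and so

$$\mathcal Q(z)\le\rho(1+d)^2-2d^2\le2\rho .$$

Set $K:=2m^2$, substitute $z_i=K^{-1}\sum_{j=1}^K\xi_{ij}$, and delete the square terms $\mathcal Q_{ii}\xi_{ij}^2/K^2$. On the cube $[-1,1]^{mK}$, the deletion changes the value by at most $2m/K=1/m$. The resulting form is multilinear, so its maximum over the cube is attained at a sign vector.

We have obtained an instance of Max-QP with $N=2m^3$ variables. Its optimal value is at least $1-1/m$ in the satisfiable case and at most $2\rho+1/m$ in the unsatisfiable case. The ratio of these bounds is $(\frac16-o(1))\ln N$. ∎

## 5 Concluding Remarks

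Assuming NP ⊄ BPP, semidefinite rounding gives asymptotically the best worst-case guarantee for nonconvex β-SVR with a hard tube. The same holds for the squared-cost model at all confidence levels tending to 1. The lower bounds apply to every polynomial-time method, including any local search that stops in polynomial time. They also give the approximation threshold of the width and the order of the threshold for Max-QP.

Three restrictions remain. The reduction is randomized, so we have not obtained the results from P ≠ NP alone. For squared costs and a fixed β, the two bounds agree only asymptotically as β tends to 1. For absolute costs away from the hard tube, Theorem 4.2 gives only a lower bound. With a fixed β and zero responses, that problem is closely related to the $L_1\to L_2$ distortion of a subspace, whose inapproximability was recently studied by Bhattiprolu [2].
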